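# Distributed Kalman Filters with Information-increment Triggers: Undecidable Boundedness and Uncomputable Communication Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the event-triggered distributed Kalman filter of He, Hu, Hong, Shi and Fang, in which an agent broadcasts when its information increment exceeds its own threshold. The broadcast schedule is deterministic, so one might expect an exact offline analysis. We prove that no such analysis exists in general on strongly connected directed graphs. First, for every scalar plant with rational data and system coefficient $A\ne0$, the covariance recursion can simulate any two-counter machine. This holds even when the recursion is a uniform contraction under each fixed schedule. Consequently, if $|A|\ge1$, there is a fixed network in which the rational values of one threshold that give bounded mean square error form a $\Sigma_2^0$-complete set. Furthermore, for every such plant with $A\neq0$ and every $\varepsilon\in(0,1/2)$, there is a fixed network, again with one free threshold, in which no algorithm separates long-run communication rates at most $\varepsilon$ from rates at least $1-\varepsilon$. The thresholds in this result satisfy the known sufficient condition for boundedness. Both constructions use exactly tuned parameters. Finally, for scalar plants whose triggering tests all have a given positive margin, both problems become decidable and are PSPACE-complete.

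## I. Introduction

Distributed Kalman filters let a network track a state without a fusion center. Covariance intersection [2] keeps the local estimates consistent under unknown correlations, and it gives bounded errors under collective observability [3]. Since broadcasts consume energy and bandwidth, such filters are often combined with event triggers. A designer then needs to know which thresholds keep the error bounded, and how much communication they cause.

Exact communication rates are known for some schemes without neighbor-to-neighbor fusion. Examples are stochastic triggers [6] and a scalar loop with a deterministic threshold [7]. For variance-based triggering, [8] proved convergence to a periodic solution for an unstable scalar plant under certain assumptions. In event-triggered control the traffic can be chaotic, and [9] analyzed it through finite abstractions.

Less is known for distributed filters. Stability was proved for several triggers in [4], [5], and [5] lists the selection of a threshold to match a prescribed rate as future work. He et al. [1] proposed a trigger that depends only on information matrices, so that the schedule is determined before any measurement is taken. They gave a sufficient condition on the thresholds for mean square boundedness and, for a common threshold, an upper bound on the rate. Their simulations show periodic schedules. They also remarked that the nonlinear coupling between agents seems to put the exact rate out of reach.

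Undecidability is known for the boundedness of matrix products [10] and the stability of piecewise affine systems [11]. Recurrent neural networks can simulate Turing machines [12]. Maass [13] obtained such a simulation with continuous-time spiking neurons by storing data in the phase differences of oscillators, and we borrow this way of storing data. These constructions do not apply directly to the filter of [1]. Its weights are nonnegative and sum to one, and its nonlinearity is a fixed Riccati map. For a scalar plant with $|A|\neq1$ it is a piecewise contraction, and such maps are typically asymptotically periodic under suitable hypotheses [14], [15].

The objective of this paper is to determine how hard the two design questions are for the filter of [1]. We consider scalar plants with rational data, agent-dependent thresholds and strongly connected directed graphs. The main contributions are as follows.

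1. For every plant with $A\ne0$, a fixed network can run any given two-counter machine, with the input encoded in one threshold (Theorem 1). The key step is a group of five agents that reproduces an arbitrarily long time interval from the decaying information of two old messages.
2. For $|A|\ge1$, mean square boundedness is $\Sigma_2^0$-complete (Theorem 2). Hence neither boundedness nor divergence has a complete family of checkable certificates.
3. For $A\neq0$, the long-run communication rate cannot be approximated within any constant error below $1/2$, even under the design condition of [1] (Theorem 3).
4. If all triggering tests have a given positive margin, the schedule is eventually periodic and insensitive to small rounding errors. The two problems are then PSPACE-complete (Theorem 4).

To our knowledge, these are the first undecidability results for an event-triggered distributed Kalman filter.

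Section II formulates the problem. Section III constructs the simulation. Section IV treats estimation performance and communication rate, and Section V concludes. The longer proofs of lemmas are in the appendices.

*Notations:* $[a:b]$ is the set of integers from $a$ to $b$, and $\psi^j$ is the $j$th iterate of $\psi$. We write $x\asymp y$ if $x/y$ lies between two positive constants. A set is $\Sigma_2^0$ if it has the form $\{m:\exists b\,\forall k\ \mathcal R(m,b,k)\}$ with $\mathcal R$ decidable. It is $\Sigma^0_2$-complete if, in addition, every $\Sigma_2^0$ set reduces to it by a computable map.

## II. Problem Formulation and Filter Structure

### A. Problem Statement

Consider the scalar system

$$x_{k+1}=Ax_k+\omega_k,\qquad y_{k,i}=H_ix_k+\nu_{k,i},\qquad i\in\mathcal V,\tag{1}$$

with $N=|\mathcal V|$ agents, $A\ne0$ and $H_i\in\{0,1\}$. The variables $x_0$, $\omega_k$, $\nu_{k,i}$ are independent zero-mean Gaussians with positive variances $P_0$, $Q$, $R_i$. The weight matrix $\mathcal A=[a_{ij}]$ is row stochastic with positive diagonal. Agent $i$ *hears* agent $j$ if $a_{ij}>0$. Each agent has a threshold $\delta_i\ge0$. All data are rational.

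**Assumption 1.** The graph of $\mathcal A$ is strongly connected, and $H_i=1$ for some $i$.

**Assumption 2.** The filters start from $\hat x_{0,i}=0$, with $P_{0,i}>P_0$ and $(1-A^2)P_{0,i}\le Q$.

Assumption 1 is the connectivity and observability assumption of [1]. The last inequality in Assumption 2 is automatic for $|A|\ge1$. For $|A|<1$, it says that $P_{0,i}$ is at most the stationary variance. Both assumptions are in force throughout. No agent has a state constraint, so our hardness results also cover the larger class of constrained problems in [1].

### B. Filtering Structure

For (1), the filter of [1, Table III] performs the following steps at each time $k\ge1$.

*Prediction:* $\bar x_{k,i}=A\hat x_{k-1,i}$ and $\bar P_{k,i}=A^2P_{k-1,i}+Q$.

*Measurement update:* $\tilde P_{k,i}^{-1}=\bar P_{k,i}^{-1}+H_i/R_i$ and $\tilde x_{k,i}=\bar x_{k,i}+\tilde P_{k,i}H_i(y_{k,i}-\bar x_{k,i})/R_i$.

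*Triggering:* Let $(x^c_{k,i},P^c_{k,i})$ be the copy of agent $i$'s estimate held by its out-neighbors. Agent $i$ *fires*, that is, broadcasts, if $k=1$ or

$$\tilde P_{k,i}^{-1}-(A^2P^c_{k-1,i}+Q)^{-1}>\delta_i .$$

The copy is then $(\tilde x_{k,i},\tilde P_{k,i})$. Otherwise it is $(Ax^c_{k-1,i},\,A^2P^c_{k-1,i}+Q)$.

*Local fusion:*

$$\frac1{P_{k,i}}=\frac{a_{ii}}{\tilde P_{k,i}}+\sum_{j\ne i}\frac{a_{ij}}{P^c_{k,j}},\qquad \frac{\hat x_{k,i}}{P_{k,i}}=\frac{a_{ii}\tilde x_{k,i}}{\tilde P_{k,i}}+\sum_{j\ne i}\frac{a_{ij}x^c_{k,j}}{P^c_{k,j}}.$$

The error $e_{k,i}=\hat x_{k,i}-x_k$ satisfies $E\{e_{k,i}^2\}\le P_{k,i}$ [1, Lemma 6]. The filter is *mean square bounded* if $\sup_{k,i}E\{e_{k,i}^2\}<\infty$.

Let $o_i$ be the number of other agents that hear $i$. As in [1, Definition 2], the *communication rate* on $[1:k]$ is

$$\lambda_k=\frac{\sum_i o_i\,\#\{l\in[1:k]: i\text{ fires at time }l\}}{k\sum_i o_i}.$$

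All scalar plants share one normal form. Put

$$\rho=\min\{A^2,A^{-2}\},\qquad \psi(x)=\frac{\rho x}{1+x},\qquad \kappa=\frac{Q}{\max\{1,A^2\}},\qquad \Phi(P)=\frac\kappa P-\max\{0,1-A^2\}.$$

Let $w=\Phi(\tilde P)$, $z=\Phi(P^c)$, $f=\Phi(P)$ and $s_i=\kappa H_i/R_i$. From now on, $\delta_i$ denotes $\kappa$ times the original threshold.

**Lemma 1.** The variables $w,z,f$ are nonnegative and satisfy

$$\begin{aligned}
w_{k,i}&=s_i+\psi(f_{k-1,i}),\\
g_{k,i}&:=w_{k,i}-\psi(z_{k-1,i})-\delta_i\qquad(k\ge2),\\
z_{k,i}&=\begin{cases}w_{k,i},&\text{if } k=1\text{ or }g_{k,i}>0\text{ (agent $i$ fires)},\\ \psi(z_{k-1,i}),&\text{otherwise},\end{cases}\\
f_{k,i}&=a_{ii}w_{k,i}+\textstyle\sum_{j\ne i}a_{ij}z_{k,j}.
\end{aligned}\tag{2}$$

*Proof.* Substitution gives $\Phi(A^2P+Q)=\psi(\Phi(P))$, both for $|A|\ge1$ and for $|A|<1$. The additive constant in $\Phi$ cancels in the trigger. It passes through the fusion step because the weights sum to one. Assumption 2 gives $f_{0,i}\ge0$, and nonnegativity follows by induction. ∎

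Every rational $s_i\ge0$ comes from some $H_i,R_i$, so we describe networks by $(s_i,\delta_i,a_{ij})$. Since $0\le\psi<\rho\le1$,

$$w_{k,i}\in[s_i,s_i+1),\qquad z_{k,i}\in[0,1)\ \text{ if $i$ is silent at time $k$}.\tag{3}$$

With $\sigma_j=1+\rho+\dots+\rho^{j-1}$, induction gives, for $j\ge1$,

$$\psi^j(x)=\frac{\rho^jx}{1+\sigma_jx},\qquad \zeta_j:=\lim_{x\to\infty}\psi^j(x)=\frac{\rho^j}{\sigma_j}\le\frac\rho j.\tag{4}$$

The sequence $\zeta_j$ is strictly decreasing. We will use the design condition

$$\sum_j a_{ij}(s_j-\delta_j)>0.\tag{D}$$

**Lemma 2.**

1) If agent $i$ satisfies (D), then $\sup_kE\{e_{k,i}^2\}<\infty$. If all agents satisfy (D), then the threshold condition of [1, Theorem 4] holds.

2) Let $|A|\ge1$ and $1\le j<k$. Suppose that a set of agents without sensors receives no broadcast from outside the set during $[k-j+1:k]$. Then $E\{e_{k,i}^2\}\ge jQ$ for each of its members.

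*Proof.* 1) By (2), $z_{k,j}\ge w_{k,j}-\delta_j\ge s_j-\delta_j$. So $f_{k,i}$ is at least the left side of (D), and $P_{k,i}$ is bounded. For (1), the condition in [1] asks that $\sum_{l=1}^{k^*}b_l\,\mathcal A^l(s-\delta)$ have positive entries, for certain numbers $b_l>0$. Under (D), each term has positive entries.

2) The schedule is deterministic, so $\hat x_{k,i}$ depends only on measurements up to time $k-j$. The error therefore contains the independent summand $-\sum_{l=0}^{j-1}A^l\omega_{k-1-l}$, whose variance is at least $jQ$. ∎

We address the following questions.

1. Can the thresholds that give mean square boundedness be characterized effectively?
2. Can the long-run communication rate be computed, or at least approximated?
3. What changes when the triggering tests stay away from equality?

## III. Computation with Event-triggered Communications

In this section we build logic gates, a comparator of time intervals, and finally a counter machine. The plant is fixed. All statements hold for every initialization allowed by Assumption 2.

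### A. Finite-state Control

Each network contains a *ground* agent $0$, with $s_0=1/100$ and $\delta_0=0$. Its weights are assigned after all other agents have been chosen. With $\Lambda=\max_j(s_j+\delta_j+2)$, it spreads total weight $1/(1000\Lambda)$ equally over all other agents and keeps the rest. Every agent will be reachable from the ground, so Assumption 1 will hold.

Put $S=10^6$, and call agent $j$ *strong* if $s_j\ge S$. A *gate* is an agent $i$ with

$$s_i=S,\qquad \delta_i=S+7\rho/8,\qquad a_{ii}=S^{-2}.$$

It has at most four *slots*. Each slot is attached to a strong agent $j\ne i$ and adds $4/s_j$ to $a_{ij}$. Several slots may be attached to the same agent. The remaining weight is on the ground. A slot is *active* when its agent fires.

**Lemma 3.**

1) The ground satisfies (D), and $g_{k,0}\ge0.009$ for all $k\ge2$. Moreover, $z_{k,0}\le1/5$ for all large $k$, and for all $k\ge1$ if $f_{0,0}\le1/10$.

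2) A gate is silent at time $k$ if it fired at time $k-1$, or if at most one slot was active at time $k-1$. It fires at time $k$ if at least two slots were active at time $k-1$ and its last firing was no later than $k-100$. In each of these cases $|g_{k,i}|\ge\rho/300$.

*Proof.* See Appendix A. ∎

Every agent that is heard by some other agent besides the ground will satisfy

$$\delta_j\le s_j+1.\tag{5}$$

So an agent that satisfies (5) and puts weight at least $0.999$ on the ground satisfies (D), since $0.999/100-0.001>0$. In particular, gates do.

For an even integer $M$, *cycle* $n$ is the time interval $[nM+1:nM+M]$. A *controller* is a finite-state machine with input and output bits. Its state is a bit string, initially zero. A circuit of two-input AND and NOT operations computes its outputs and its next state from its inputs and its current state.

**Lemma 4.** Let a controller have circuit depth $d$, and let $M\ge\max\{102,6d+6\}$ be even. The controller can be realized by gates and one clock agent, all satisfying (D) and (5), with one step in each cycle $n\ge1$:

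- each input bit records whether a prescribed strong agent fires at time $nM+1$;
- each output bit has a gate that fires at time $nM+1+M/2$ if the bit is $1$, and at no other times after time $1$.

The number of agents is $O(M)$ times the circuit size. For these agents, $|g_{k,i}|$ is bounded below by a positive constant that depends only on $\rho$ and $M$.

*Proof.* See Appendix B. ∎

### B. Comparison of Time Intervals

Unbounded memory comes from silence. By (4), the copy held of a silent agent encodes the time since its last broadcast. Two difficulties arise in reading it. The weights are nonnegative, so two copies cannot be subtracted directly. Moreover, for $\rho<1$ all copies decay at the same exponential rate, so a linear comparison gives no useful change of sign at late times.

We obtain a negative sign from the term $-\psi(z_{k-1,i})$ in the trigger. For $\rho<1$, we then cancel the first-order effect of the younger message. The test is left to compare the older copy with the square of the younger one.

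**Lemma 5 (Comparator).** There are five agents with sensors and rational data that hear only one another and two gates $U,V$. They satisfy (D) and (5), and include a strong agent $C$ with threshold $\bar\delta$. There are also an integer $K$ and nonzero rationals $\alpha,\alpha_*$, depending only on $\rho$, with the following property.

Let $k$ be odd, and let the last firing of $V$ up to time $k$ be at time $k-\tau$. Let $T$ be an integer, and suppose that

$$\tau\ge K,\qquad T\ge K,\qquad|\tau-T|\ge K.$$

1) If the last firing of $U$ up to time $k$ was at time $k-\tau-T$, then $C$ fires at time $k$ if and only if $\alpha(\tau-T)>0$.

2) If instead $U=V$ and the threshold of $C$ is changed to $\bar\delta+\alpha_*\zeta_T$, then $C$ fires at time $k$ if and only if $\alpha_*(T-\tau)>0$. The new threshold is positive and preserves (D) and (5).

*Proof.* See Appendix C. ∎

In both cases one bit tells whether $\tau>T$. The uncertainty $K$ does not grow with $T$, so a sufficiently long cycle removes it completely.

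### C. Simulation of Counter Machines

A two-counter machine has finitely many states and two nonnegative integer counters. In each step it tests the counters for zero, changes its state, and changes each counter by $-1$, $0$ or $1$. On input $m$ it starts with counters $(m,0)$. A halted machine keeps its configuration. For $r\ge1$, *round* $r$ consists of the cycles $[2r^2:2(r+1)^2-1]$.

**Theorem 1 (Universality).** Fix rational $A\ne0$ and $Q>0$, and a two-counter machine $\mathcal M$. There are a network in which every agent has a sensor, a cycle length $M$, an agent $*$, and a computable strictly monotone sequence of positive rationals $\delta(m)$, such that the following hold when $\delta_*=\delta(m)$.

1) All agents satisfy (D).

2) For each state $q$ there is a gate $Y_q$ that is silent throughout round $m+2+j$ whenever $\mathcal M$, on input $m$, is in state $q$ after $j$ steps. It fires once in every other cycle $n\ge1$.

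3) There is a gate $Z$ that, after time $1$, fires exactly once if $\mathcal M$ halts on input $m$, and never otherwise.

These properties of the original agents persist if we add agents that are heard only by one another and by the ground.

*Proof.* We use seven comparators. Each of the first six has its own pair $U,V$ of output gates of the controller. The seventh has a single output gate $U=V$, and its agent $C$ is the agent $*$. The controller reads the seven agents $C$. Its description below does not depend on $M$, so we can apply Lemma 4 with $M\ge2K$.

*Step 1: Reproducing an interval.* Suppose that the controller fires $U$ in cycle $n_1$ and $V$ in cycle $n_2>n_1$, and then leaves both silent. At the reading time of a cycle $n>n_2$,

$$T=(n_2-n_1)M,\qquad \tau=(n-n_2-\tfrac12)M.$$

This time is odd, and $\tau$, $T$ and $|\tau-T|$ are all at least $M/2\ge K$. By Lemma 5, the controller recognizes the first cycle with $\tau>T$. This is cycle

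$$2n_2-n_1+1.\tag{6}$$

*Step 2: Storing the counters.* Let $c_1(r),c_2(r)$ be the counter values at the start of round $r$. They are zero for $r=1,2$. Put $c_0(r)=0$ and, for $j=0,1,2$,

$$\Delta_j(r)=c_j(r+1)-c_j(r),\qquad t_j(r)=2r^2+c_j(r).$$

Since $0\le c_j(r)\le r$, cycle $t_j(r)$ belongs to round $r$. We show that the controller can recognize each cycle $t_j(r)$ when it arrives. The cycles $t_j(1)=2$ and $t_j(2)=8$ are built into its finite state.

Assign to each $j$ two comparators, numbered modulo $2$. In cycle $t_j(r)$, the controller fires $V$ of comparator $r$ and $U$ of comparator $r+1$. For $r\ge2$,

$$t_j(r+1)=\big[2t_j(r)-t_j(r-1)+1\big]+\big[3+\Delta_j(r)-\Delta_j(r-1)\big].\tag{7}$$

In cycle $t_0(r)$, the controller knows whether $c_j(r)=0$, because this is equivalent to $t_j(r)=t_0(r)$. It can thus perform one machine step and determine all $\Delta_j(r)$.

In cycle $t_j(r)$, it stores the second bracket of (7), an integer in $[1:5]$. By (6), comparator $r$ announces the cycle given by the first bracket. The controller then waits the stored number of cycles and arrives at $t_j(r+1)$. The gates of comparator $r$ are not fired again before that cycle. This proves the claim by induction, and only finitely many bits are stored.

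*Step 3: Loading the input.* The controller fires the gate of the seventh comparator in cycle $1$ and never again. Set

$$T_m=\big(2(m+2)^2-2\big)M,\qquad \delta(m)=\bar\delta+\alpha_*\zeta_{T_m}.$$

In cycle $n\ge2$ we have $\tau=(n-\frac32)M$. By part 2 of Lemma 5, the controller learns whether $n\ge2(m+2)^2$, that is, whether round $m+2$ has begun. Until then it increments the first counter once per round, in rounds $2,\dots,m+1$. From round $m+2$ on, it runs $\mathcal M$ from the counters $(m,0)$.

The gates $Y_q$ and $Z$ are further outputs. Condition (D) follows from Lemmas 3–5. Added agents affect the construction only through the ground, and Lemma 3 holds in the enlarged network. ∎

**Remark 1.** Under a fixed schedule, the map $(w_{k-1},z_{k-1})\mapsto(w_k,z_k)$ is $\rho$-Lipschitz in the maximum norm. For $|A|\ne1$ it therefore forgets its past exponentially fast. Theorem 1 shows that the triggering decisions can still retain an unbounded amount of information.

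## IV. Estimation Performance and Communication Rate

We use two standard facts.

- Every Turing machine can be simulated by a two-counter machine, with a computable encoding of the input in the first counter and finitely many steps per simulated step [17, Ch. 14].
- The set FIN of programs that enumerate a finite set is $\Sigma_2^0$-complete [18, Ch. IV].

### A. Estimation Performance

For $|A|<1$, Lemma 1 gives $P_{k,i}\le Q/(1-A^2)$ for all thresholds. The next theorem covers all remaining scalar plants.

**Theorem 2 (Mean square boundedness).** Fix rational $A$ and $Q$ with $|A|\ge1$ and $Q>0$. There is a network satisfying Assumption 1, with all data fixed except one threshold $\delta_*$, such that, for each initialization in Assumption 2, the set

$$\mathcal B=\{\delta_*\in\mathbb Q_{\ge0}:\text{ the filter is mean square bounded}\}$$

is $\Sigma_2^0$-complete. Only one agent of this network lacks a sensor.

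*Proof.* For rational $\delta_*$, the schedule, the gains and the numbers $E\{e_{k,i}^2\}$ can be computed exactly. Boundedness says that some integer bounds all these numbers. Hence $\mathcal B$ is $\Sigma_2^0$.

Choose $\mathcal M$ to run the enumeration program encoded by its input, and to pass through a state $q$ once for each new element. Apply Theorem 1. Add a *listener* $\ell$ with $s_\ell=0$ and $\delta_\ell=2$, and with weight $1/2$ on each of itself and $Y_q$. For $\delta_*=\delta(m)$, all other agents satisfy (D) and have bounded error.

If $q$ is visited finitely often, the gaps between firings of $Y_q$ are bounded. By (4), $z_{k,Y_q}$ has a positive lower bound. So does $f_{k,\ell}$, and the filter is mean square bounded.

If $q$ is visited infinitely often, $Y_q$ is silent in infinitely many rounds. The lengths of these rounds tend to infinity. By part 2 of Lemma 2, the listener's mean square error is unbounded.

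Thus FIN reduces to $\mathcal B$. ∎

**Corollary 1.** For the network of Theorem 2, the following hold.

1) No sound family of finite, algorithmically checkable certificates covers all bounded cases, and none covers all unbounded cases.

2) No computable function of $\delta_*$ bounds $\sup_{k,i}E\{e_{k,i}^2\}$ whenever this supremum is finite.

3) The thresholds that give boundedness do not form a finite union of intervals.

*Proof.* Neither a $\Sigma_2^0$-complete set nor its complement is recursively enumerable, which gives 1). A bound as in 2) would let us enumerate the complement of $\mathcal B$ by waiting for the bound to be exceeded. Finally, $\{m:\delta(m)\in\mathcal B\}$ is undecidable, so it is neither finite nor cofinite. Since $\delta(m)$ is strictly monotone, 3) follows. ∎

**Remark 2.** In particular, the sufficient condition of [1, Theorem 4] cannot be refined into a computable hierarchy of linear matrix inequalities that eventually certifies every bounded case.

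### B. Communication Rate

**Theorem 3 (Communication rate).** Fix rational $A\ne0$ and $Q>0$, and let $\varepsilon\in(0,1/2)$. There are a network satisfying Assumption 1, with one free threshold $\delta_*$, and a computable rational sequence $\delta(m)$ with the following properties. For $\delta_*=\delta(m)$, all agents satisfy (D), and either

$$\limsup_{k\to\infty}\lambda_k\le\varepsilon\qquad\text{or}\qquad\liminf_{k\to\infty}\lambda_k\ge1-\varepsilon.\tag{8}$$

The alternative does not depend on the initialization in Assumption 2, and no algorithm decides from $m$ which one holds.

*Proof.* Apply Theorem 1 to a machine with an undecidable halting set. Add a ring of gates $G_1,\dots,G_{100}$. The slots of $G_1$ are $(Z,Z,G_{100},G_{100})$, and those of $G_{j+1}$ are $(G_j,G_j)$. By Lemma 3, the ring is silent after time $1$ until $Z$ fires. From then on, one pulse circulates with period $100$, so some ring gate fires at every time.

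Next add $n_0$ *followers*, each with $s_i=0$ and $\delta_i=\rho/4$. A follower puts weight $4/S$ on each ring gate, weight $1/(Sn_0)$ on each follower including itself, and the rest on the ground. The last weight exceeds $0.999$, so (D) holds.

Suppose that no ring gate fires at time $k-1$ and that $z_{k-1,0}\le1/5$. Then (3) gives $f_{k-1,i}<1/4$ for each follower, so

$$g_{k,i}\le\rho/5-\rho/4=-\rho/20.\tag{9}$$

If some ring gate fires at time $k-1$, then $f_{k-1,i}\ge4$. Since $z_{k-1,i}<1$,

$$g_{k,i}\ge4\rho/5-\rho/2-\rho/4=\rho/20.\tag{10}$$

Thus the followers eventually fire at every time if the machine halts. Otherwise they are eventually silent.

The out-degrees of the followers sum to $n_0^2$. If there are $N_1$ other agents, their out-degrees sum to at most $N_1(N_1+n_0)$. For $n_0\ge2N_1/\varepsilon$, the followers carry at least the fraction $1-\varepsilon$ of the total. This proves (8), and the second alternative holds exactly when the machine halts. ∎

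**Corollary 2.** For the network of Theorem 3, no algorithm approximates $\limsup_k\lambda_k$ for all $m$ with error less than $1/2-\varepsilon$. Any algorithm that always returns a valid upper bound on this quantity returns at least $1-\varepsilon$ for infinitely many $m$ at which the true value is at most $\varepsilon$.

*Proof.* Otherwise its output would decide (8), after finitely many exceptions are corrected. ∎

**Remark 3.** Replacing each scalar coefficient and variance by that multiple of $I_n$ leaves the schedule unchanged. Theorems 2 and 3 therefore give undecidable instances in every state dimension.

### C. Triggering with a Margin

The comparator relies on tests that come arbitrarily close to equality. We now show that such tests are necessary for undecidability, and that the problems remain hard without them.

**Definition 1.** A run of (2) has *margin* $\eta\in(0,1]$ if $|g_{k,i}|\ge\eta$ for all $k\ge2$ and all $i$.

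Part 1 below is a quantitative instance of a familiar principle: robustness leads to periodicity or decidability (cf. [14], [16]).

**Theorem 4 (Complexity with a margin).** Fix rational $A\ne0$ and $Q>0$. Consider networks given together with their initialization and a rational $\eta$ that is promised to be a margin.

1) Errors of size at most $\eta^2/20$ in each $w_{k,i}$ and $z_{k,i}$ at every step do not change the schedule, provided the values stay nonnegative. The schedule is eventually periodic. In polynomial space, one can compute the rational number $\lim_k\lambda_k$ and decide mean square boundedness.

2) There is $\eta_0>0$, depending only on $\rho$, for which the following holds. For each fixed $\varepsilon\in(0,1/2)$, deciding between the alternatives in (8) is PSPACE-hard for networks that satisfy (D) and have margin $\eta_0$. If $|A|\ge1$, deciding mean square boundedness is PSPACE-hard for networks with margin $\eta_0$.

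*Proof.* 1) For $x,y\ge0$,

$$|\psi(x)-\psi(y)|\le\frac{|x-y|}{1+|x-y|}.$$

Suppose that the exact and perturbed vectors $(w_{k-1},z_{k-1})$ differ by at most $d=\eta/4$ in the maximum norm. The tests at time $k$ then differ by at most $2d+\eta^2/20<\eta$, so the decisions agree. The new vectors differ by at most

$$\frac d{1+d}+\frac{\eta^2}{20}\le d.$$

By induction, the schedules agree forever.

Now round down to multiples of $\eta^2/20$ after each step. This gives a deterministic system with the same schedule and at most $(1+20\Lambda/\eta^2)^{2N}$ states, where $\Lambda=\max_j(s_j+\delta_j+2)$. Run it for that many steps to reach its periodic orbit, and then count the firings in one period. This uses polynomial space. It gives the limiting rate and the set of agents that fire infinitely often.

It remains to decide boundedness for $|A|\ge1$. Let $\mathcal I$ be the smallest set that contains all agents with sensors, and contains every agent that hears a member of $\mathcal I$ firing infinitely often. Such members fire with bounded gaps. By induction over the construction of $\mathcal I$, both $w_{k,i}$ and $f_{k,i}$ have positive lower bounds for $i\in\mathcal I$. The remaining agents have no sensors and receive finitely many broadcasts from $\mathcal I$, so their errors diverge by Lemma 2. Hence the filter is mean square bounded exactly when $\mathcal I=\mathcal V$.

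2) Fix a deterministic Turing machine that stays within its input cells and has a PSPACE-complete acceptance problem [19]. We may assume that, on acceptance, it visits a special state once at the first cell and then idles there in a second special state.

Its configuration is updated by a circuit of linear size and constant depth. By storing the configuration XOR the initial configuration, we obtain a controller with zero initial state. Lemma 4 applies with $M$ independent of the input.

Let an output $Z$ fire once upon acceptance, and attach the ring and the followers from Theorem 3. Take $f_{0,i}=1/10$ for all $i$. No comparator is present. Lemmas 3 and 4, together with (9) and (10), give a margin depending only on $\rho$. The network can be built in polynomial time and satisfies (D). The second alternative in (8) holds exactly on accepted inputs.

For boundedness, use instead an output that fires in every cycle until acceptance, and attach the listener from Theorem 2. The listener has $g_{k,\ell}\le-1$ at all times $k\ge2$. Its error is unbounded exactly on accepted inputs. ∎

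**Remark 4.** These are worst-case results. The networks are directed, their thresholds differ between agents, and their sensor precisions span many orders of magnitude. We make no hardness claim for undirected graphs, a common threshold, or typical parameter values.

## V. Conclusions

We studied exact threshold design and rate prediction for the event-triggered filter of [1] on directed networks with agent-dependent thresholds. For every rational scalar plant with $A\ne0$, the covariance recursion can simulate counter machines. As a result, the long-run communication rate admits no nontrivial computable approximation, and for $|A|\ge1$ mean square boundedness is $\Sigma_2^0$-complete. With a given positive triggering margin, both problems are PSPACE-complete. Any algorithmic guarantee that covers this whole class of networks must therefore be conservative.

## Appendix A: Proof of Lemma 3

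1) The left side of (D) for the ground is at least $0.999/100-0.001>0$. The choice of weights gives $|f_{k,0}-w_{k,0}|\le0.001$. Since $\psi$ is $1$-Lipschitz,

$$0.009\le w_{k+1,0}-\psi(w_{k,0})\le0.011.$$

By induction the ground always fires, with $g_{k,0}\ge0.009$.

If $w_{k,0}\le1/5$, then $w_{k+1,0}\le0.011+1/6<1/5$. If $w_{k,0}>1/5$, then $w_{k,0}-w_{k+1,0}\ge1/30-0.011>0$. So $[0,1/5]$ is reached and never left. If $f_{0,0}\le1/10$, then already $w_{1,0}\le0.11$.

2) If $p$ slots are active at time $k-1$, then (3) gives

$$4p\le f_{k-1,i}\le4p+1.01+18/S<4p+2.$$

Also $g_{k,i}=\psi(f_{k-1,i})-7\rho/8-\psi(z_{k-1,i})$. There are three cases.

- If the gate fired at time $k-1$, then $\psi(z_{k-1,i})\ge\rho/2$, so $g_{k,i}\le-3\rho/8$.
- If $p\le1$, then $g_{k,i}\le\rho(6/7-7/8)=-\rho/56$.
- If $p\ge2$ and the last firing was no later than $k-100$, then (4) gives $g_{k,i}\ge\rho(8/9-7/8-1/100)>\rho/300$. ∎

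## Appendix B: Proof of Lemma 4

*The clock.* For an integer $D\ge1000$, give the clock self-weight $1/D$, put its remaining weight on the ground, and set

$$s=D^2,\qquad \delta=D^2+\rho-\tfrac12(\zeta_{M-1}+\zeta_M).$$

It is strong and satisfies (5) and (D). For $k\ge1$ its values satisfy $w\ge D^2$ and $f\ge D$. Hence, $j\le M$ steps after a firing, its test value tends to $\frac12(\zeta_{M-1}+\zeta_M)-\zeta_j$ as $D\to\infty$, uniformly in the history. This limit is negative for $j<M$ and positive for $j=M$. For large $D$, the clock therefore fires exactly at the times $nM+1$, with $|g|$ bounded below in terms of $\rho$ and $M$.

*Start-up.* Each gate below has at most one slot attached to an input agent. Its other slots are attached to gates or to the clock. All gates fire at time $1$, so they are silent at time $2$. By Lemma 3 and induction, they stay silent through time $M+1$.

*Logic.* Time $nM+p$ has *phase* $p\in[1:M]$. A *wire of phase $p$* is an agent that, after time $1$, fires only at phase $p$. Its value in a cycle is $1$ if it fires and $0$ otherwise. Let $X,Y$ be wires of phase $p$.

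- The gate with slots $(X,Y)$ is a wire of phase $p+1$ with value $X\wedge Y$.
- The gate with slots $(X,X)$ delays $X$ by one step. Delaying the clock gives wires $E_p$ with value $1$ in all cycles $n\ge1$, where $E_1$ is the clock itself.
- Let $G$ have slots $(X,X,E_{p+1},E_{p+1})$. If $X=1$, it fires at phase $p+1$, and is therefore silent at phase $p+2$. If $X=0$, it fires only at phase $p+2$. So the gate with slots $(G,E_{p+2})$ is a wire of phase $p+3$ with value $\neg X$.
- For an input agent $C$, the gate with slots $(C,E_1)$ is a wire of phase $2$ that records whether $C$ fired at phase $1$.

Represent the state bits by wires of phase $1$, and delay them to phase $2$. Insert delays so that each circuit level takes three steps. The results are then available at phase $3d+2$. Delay the outputs to phase $1+M/2$, and the new state bits to phase $1$ of the next cycle. By the start-up argument, the state is zero in cycle $1$.

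Two intended firings of the same gate are at least $M-1>100$ steps apart. By induction on time, every decision falls under one of the cases of Lemma 3. This proves correctness and the lower bound on $|g_{k,i}|$. Each circuit element needs $O(M)$ agents. ∎

## Appendix C: Proof of Lemma 5

### Step 1: The five agents

Put $F=10/\rho$. For an integer $\Gamma\ge\max\{S,F\}$, define

$$w^{\rm o}=\Gamma+\psi(F),\qquad w^{\rm e}=\Gamma+\psi(F+1),\qquad\bar\delta=w^{\rm o}-\psi(w^{\rm e}).$$

Then $0<\bar\delta<\Gamma$. Fix $\Gamma$ so large that

$$w^{\rm e}-\rho-\bar\delta=\psi(F+1)-\psi(F)-\frac{\rho}{1+w^{\rm e}}>0.\tag{11}$$

For a large integer $W$, define rationals $b,c,L$ by $c=1-b-1/W$ and

$$F+1=\frac{w^{\rm o}}W+bW+cL,\qquad F=\frac{w^{\rm e}}W+b\psi(W)+cL.\tag{12}$$

Subtracting these equations determines $b>0$, and then $c$ and $L$ follow. As $W\to\infty$, we have $b\to0$, $c\to1$ and $L\to F$. Take $W\ge F$ so large that $c\ge1/2$ and $L\ge9/\rho$.

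For $\theta\in(0,1/2]$ and $\mu\in(0,1)$, a *relay* $X(\theta,\mu)$ has threshold $0$ and $s=L-\psi((1-\theta)L)$. It puts weight $1-\theta$ on itself, $\theta(1-\mu)$ on $U$, and $\theta\mu$ on $V$. Since $s\ge8/\rho>1$, it always fires.

The five agents are as follows.

- There are three relays, $X_0=X(\theta_0,\mu)$ and $X_\pm=X(\theta_1,\frac12\pm\xi)$, where $\xi\in\{0,\frac14\}$.
- Agent $B$ puts weight $1/2$ on each of itself and $X_0$. It has $s_B=W-\psi((W+L)/2)$ and $\delta_B=W-(\zeta_1+\zeta_2)/2$.
- Agent $C$ puts weight $1/W$ on itself, $b$ on $B$, and $c/2$ on each of $X_\pm$. It has $s_C=\Gamma$ and $\delta_C=\bar\delta$.

The parameters $\theta_0,\theta_1,\mu,\xi$ are chosen in Step 4, after $W$ has been fixed.

Each of these agents satisfies (5) and puts weight at least $1/2$ on relays, counting a relay's weight on itself. Hence each satisfies (D), and

$$f_{k,i}\ge4/\rho\qquad(k\ge1).\tag{13}$$

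For $k\ge1$ we have $f_{k,B}\ge(W-1)/2$. Thus $w_{k,B}-W\to0$ as $W\to\infty$, uniformly over $k\ge2$, the relay parameters and the history. At $j=1,2$ steps after a firing, the test value of $B$ tends to $\frac12(\zeta_1+\zeta_2)-\zeta_j$. So, for large $W$, **agent $B$ fires exactly at the odd times**.

### Step 2: Expansions during silence

Consider the times $k$ after a firing of $V$ during which $U$ and $V$ both remain silent. Let $\tau$ be the time since that firing, and put $u_k=z_{k,U}$ and $v_k=z_{k,V}$. In both cases of the lemma, $0<u_k\le v_k\le1/\tau$. With $r_k=u_kv_k+v_k^3$,

$$u_{k+1}=\rho u_k+O(r_k),\qquad v_{k+1}=\rho v_k-\rho v_k^2+O(r_k),\qquad v_{k+1}^2=\rho^2v_k^2+O(r_k).\tag{14}$$

Say that a sequence *has an expansion* if, for all $\tau$ above some constant, it equals

$$\bar w_k+\alpha_ku_k+\beta_kv_k+\gamma_kv_k^2+O(r_k),\tag{15}$$

with coefficients that depend only on the parity of $k$. All constants must be independent of the firing times of $U,V$ and of the earlier history.

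**Claim.** Let $w_{k+1}=s+\psi(aw_k+I_k)$, where $0\le a\le1$ and $aw_k+I_k\ge4/\rho$. Suppose that $I_k$ has an expansion with coefficients $\bar I_k,\alpha'_k,\beta'_k,\gamma'_k$. Suppose also that a $2$-periodic sequence $\bar w_k$ satisfies $\bar w_{k+1}=s+\psi(\bar f_k)$, where $\bar f_k=a\bar w_k+\bar I_k\ge4/\rho$. Then $w_k$ has the expansion (15). Its coefficients are the unique $2$-periodic solutions of

$$\begin{aligned}
\rho\,\alpha_{k+1}&=\psi'(\bar f_k)(a\alpha_k+\alpha_k'),\\
\rho\,\beta_{k+1}&=\psi'(\bar f_k)(a\beta_k+\beta_k'),\\
\rho^2\gamma_{k+1}&=\psi'(\bar f_k)(a\gamma_k+\gamma_k')+\rho\beta_{k+1}+\tfrac12\psi''(\bar f_k)(a\beta_k+\beta_k')^2.
\end{aligned}\tag{16}$$

*Proof of the claim.* Since $\psi'(\bar f_k)\le\rho^3/16$, each recursion in (16) is an affine contraction and has a unique $2$-periodic solution. Let $\hat w_k$ be (15) without its remainder. Taylor's formula, (14) and (16) give

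$$\hat w_{k+1}=s+\psi(a\hat w_k+I_k)+O(r_k).$$

For $\tau$ at least some constant $\tau_0$, we have $a\hat w_k+I_k\ge2/\rho$ and $v_k\le1/4$. On $[2/\rho,\infty)$ we have $\psi'\le\rho^3/4$. Also $r_{k+1}\ge(4\rho/5)^3r_k\ge\rho^3r_k/2$. Therefore

$$\frac{|w_{k+1}-\hat w_{k+1}|}{r_{k+1}}\le\frac12\cdot\frac{|w_k-\hat w_k|}{r_k}+O(1).$$

At $\tau=\tau_0$ the ratio is uniformly bounded, because $w_k\in[s,s+1)$ and $r_k\ge(\psi^{\tau_0}(1))^3$. It thus remains uniformly bounded. This proves the claim.

### Step 3: The test of agent C

We apply the claim to the agents in turn. Its lower bounds follow from (13) and the choice of the constants.

For a relay $X(\theta,\mu)$, the constant term is $L$. With $d=\psi'((1-\theta)L)$, equations (16) give first-order coefficients

$$h(\theta)\,(1-\mu,\ \mu),\qquad h(\theta)=\frac{\theta d}{\rho-(1-\theta)d}>0.$$

The function $h$ is rational with rational coefficients, and it satisfies $h(0)=0$ and $h'(0)>0$. The coefficient of $v_k^2$ has the form $h_1(\theta)\mu+h_2(\theta)\mu^2$. Here $h_2(\theta)<0$, because $\psi''<0$.

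Consequently, the average of $X_+$ and $X_-$ has first-order coefficients $h(\theta_1)(\frac12,\frac12)$, whatever the value of $\xi$. Its coefficient of $v_k^2$ depends on $\xi$ only through the summand $h_2(\theta_1)\xi^2$.

The sequence $w_{k,B}$ has constant term $W$. Its first-order coefficients are those of $X_0$ multiplied by a rational $h_B>0$ that does not depend on the relay parameters.

At odd times $z_{k,B}=w_{k,B}$, and at even times $z_{k,B}=\psi(w_{k-1,B})$. The claim with $a=s=0$ expands the latter sequence. Its constant term is $\psi(W)$, and its first-order coefficients are $\psi'(W)/\rho$ times those of $w_{k,B}$.

By (12), the claim now applies to $C$, with constant terms $w^{\rm o}$ at odd times and $w^{\rm e}$ at even times. Since $\psi<\rho$, inequality (11) shows that $C$ fires at every even time once $\tau$ is large. This remains true for all thresholds in a fixed neighborhood of $\bar\delta$. The expansion of $w_{k,C}$ does not depend on that threshold, because $z_{k,C}$ enters the fusion step of none of the five agents.

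At odd times with $\tau$ large, we therefore have

$$w_{k,C}-\psi(z_{k-1,C})-\bar\delta=w_{k,C}-\psi(w_{k-1,C})-\bar\delta=\alpha u_k+\beta v_k+\gamma v_k^2+O(r_k).\tag{17}$$

Here the claim with $a=s=0$ was used once more. The constant term vanishes by the definition of $\bar\delta$.

To compute $\alpha$ and $\beta$, fix one of the variables $u_k,v_k$. Let $x$ and $y$ be its coefficients in the average of $X_\pm$ and in $w_{k,B}$, respectively. By (16), its coefficients $\phi^{\rm o},\phi^{\rm e}$ in $w_{k,C}$ satisfy

$$\rho\phi^{\rm e}=\psi'(F+1)\Big(\frac{\phi^{\rm o}}W+cx+by\Big),\qquad
\rho\phi^{\rm o}=\psi'(F)\Big(\frac{\phi^{\rm e}}W+cx+\frac{\psi'(W)}\rho by\Big).$$

Its coefficient in (17) is

$$\phi^{\rm o}-\psi'(w^{\rm e})\phi^{\rm e}/\rho=p\,(cx)-q\,(by),$$

with rationals $p,q$ that do not depend on the relay parameters. As $W\to\infty$,

$$q\to\frac{\psi'(w^{\rm e})\psi'(F+1)}{\rho^2}>0,\qquad p\to\frac{\psi'(F)}\rho-\frac{\psi'(w^{\rm e})\psi'(F+1)}{\rho^2}>0.$$

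Similarly, the last line of (16) shows that $\gamma$ depends on $\xi$ only through a summand $p_2\,c\,h_2(\theta_1)\xi^2$, where

$$p_2\to\frac{\psi'(F)}{\rho^2}-\frac{\psi'(w^{\rm e})\psi'(F+1)}{\rho^4}>0.$$

The limits of $p$ and $p_2$ are positive because $\psi'(w^{\rm e})<\rho^2$ and $\psi'(F+1)<\psi'(F)$.

Now fix $W$ so large that the requirements of Step 1 hold and $p,q,p_2>0$. With $J_+=p\,c\,h(\theta_1)$ and $J_-=q\,b\,h_B\,h(\theta_0)$, we obtain

$$\alpha=\tfrac12J_+-(1-\mu)J_-,\qquad\beta=\tfrac12J_+-\mu J_-,\qquad\alpha_*:=\alpha+\beta=J_+-J_-.\tag{18}$$

### Step 4: Rational tuning

The function $h$ is strictly increasing near $0$. For a sufficiently small rational $\theta_1>0$, there is thus a real $\theta^\circ\in(0,1/2)$ such that $J_+-J_-$ vanishes and changes sign at $\theta_0=\theta^\circ$. Fix this $\theta_1$.

At $(\theta_0,\mu)=(\theta^\circ,\frac12)$, the two choices of $\xi$ give different values of $\gamma$. Fix $\xi$ so that $\gamma\ne0$ there. By (16), $\gamma$ is continuous in $(\theta_0,\mu)$, so it keeps its sign nearby.

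If $\rho<1$, choose a rational $\theta_0$ close to $\theta^\circ$, on the side where $J_+-J_-$ and $\gamma$ have opposite signs. Set $\mu=J_+/(2J_-)$. Then

$$\beta=0,\qquad\alpha\gamma<0.\tag{19}$$

If $\rho=1$, choose any rational $\theta_0\ne\theta^\circ$ close to $\theta^\circ$. Set $\mu=3J_+/(2J_-)-1$. Then

$$\alpha=-2\beta\ne0.\tag{20}$$

In both cases $\mu$ is rational and close to $1/2$, and $\alpha,\alpha_*$ are nonzero rationals. All data of the five agents are now rational and depend only on $\rho$.

### Step 5: Signs

*The case $\rho<1$.* By (4), $\psi^j(x)\asymp\rho^j$ uniformly for $x\ge1$ and $j\ge1$. Also $\zeta_j\asymp\rho^j$.

In part 1 of the lemma, (17) and (19) give

$$g_{k,C}=\alpha u_k\big(1+O(v_k)\big)+\gamma v_k^2\big(1+O(v_k)\big),\qquad \frac{u_k}{v_k^2}\asymp\rho^{T-\tau}.$$

For large $K$, the first term dominates when $\tau-T\ge K$, and the second dominates when $T-\tau\ge K$. So $g_{k,C}$ has the sign of $\alpha(\tau-T)$.

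In part 2 we have $u_k=v_k$, so

$$g_{k,C}=\alpha_*(v_k-\zeta_T)+O(v_k^2).\tag{21}$$

Since $v_k/\zeta_T\asymp\rho^{\tau-T}$, this has the sign of $\alpha_*(T-\tau)$ for large $K$.

*The case $\rho=1$.* Now $\psi^j(x)=1/j+O(j^{-2})$ uniformly for $x\ge1$, and $\zeta_T=1/T$. By (17), (20) and (21), the test values in parts 1 and 2 are, respectively,

$$\frac\alpha2\cdot\frac{\tau-T}{\tau(\tau+T)}+O(\tau^{-2})\qquad\text{and}\qquad\alpha_*\frac{T-\tau}{\tau T}+O(\tau^{-2}).$$

Since $\tau+T\le2\tau+|\tau-T|$,

$$\frac{\tau|\tau-T|}{T}\ge\frac{\tau|\tau-T|}{\tau+T}\ge\frac{\min\{\tau,|\tau-T|\}}3\ge\frac K3.$$

For large $K$, the main terms therefore determine the signs.

Finally, $\zeta_T\to0$. By enlarging $K$, we keep every threshold $\bar\delta+\alpha_*\zeta_T$ with $T\ge K$ inside $(0,\Gamma)$ and inside the neighborhood used in Step 3. Hence (5), (D) and (17) remain valid. ∎
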